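\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title[Heat semigroup scattering simulates recurrent networks]{Scattering transforms based on heat semigroups simulate all recurrent ReLU networks, with an application to the undecidability of anomaly tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the expressive power of the adaptive graph scattering transform of Bodmann and Emilsdottir, which alternates between the absolute value and one high-pass filter derived from a heat semigroup. The main result is that, by a choice of edge weights alone, this transform simulates any recurrent ReLU network exactly and for all times, up to a known scale factor. A network with $n$ neurons requires $O(n^2)$ vertices and polynomially many layers per step. The affine map that writes the input and the linear map that reads the state depend only on $n$. As an application, there is a fixed weighted graph on which no algorithm can decide whether the layers of two positive integer-valued signals have asymptotically equal norms.
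\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is what a scattering transform can compute when the underlying Laplacian is allowed to adapt. Mallat's scattering transform \cite{mallat} alternates between prescribed filters and the absolute value. It resembles a deep neural network, but it is rigid enough to permit proofs of stability and of the decay of its layers \cite{mallat,waldspurger,getter}.

Versions for signals on graphs were developed by Zou and Lerman \cite{zou}, by Gama, Ribeiro and Bruna \cite{gama}, and by Gao, Wolf and Hirn \cite{gao}. Tong and co-authors \cite{tong} let the diffusion scales be learned, and showed that frame bounds and equivariance persist. Bodmann and Emilsdottir \cite{BE} adapt the Laplacian $\Delta$ itself. Their transform has a single high-pass filter, so its layers are the orbit of one map,
$$
  g_0=f, \qquad g_{k+1}=(I-e^{-t\Delta})^{1/2}|g_k| \, .
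$$
They prove that $\|g_k\|$ decays exponentially, and they express the hope that the freedom in $\Delta$ narrows the gap to general neural networks.

We ask how large this gap is in terms of expressive power. There are reasons to expect that it is large. The transform has one channel and no bias, and it uses the same matrix in each layer. This matrix is symmetric, positive semidefinite and contractive. Since the heat semigroup preserves positivity, its off-diagonal entries are non-positive, so distinct vertices can only inhibit each other. Nevertheless, we show that the orbit of any recurrent network $x\mapsto (Wx+b)_+$ can be read linearly from the layers of such a transform.

It is known that unconstrained recurrent networks simulate Turing machines, see \cite{siegelmann} for saturated linear units and \cite{hyotyniemi,bournez} for rectified ones. To our knowledge, the closest results for constrained weights concern symmetric Hopfield nets. \v{S}\'ima, Orponen and Antti-Poika \cite{SOA} showed that these simulate convergent binary networks, and that analog symmetric nets are Turing universal when supplied with an external clock. \v{S}\'ima and Orponen \cite{SO} obtained a simulation of convergent binary networks in continuous time. These models allow biases and couplings of either sign. The transform studied here has neither, and it has no external clock. The networks it simulates have real-valued states and need not converge.

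Our construction borrows from Stelzer and co-authors \cite{stelzer} the idea of letting one nonlinear unit with delayed feedback play the role of all neurons in turn. Their feedback weights vary in time, while ours have to be constant. The main work is to find such a unit inside the scattering transform. We design a graph on which the signs of the layers repeat with period four. Over one period, the symmetric filter and the sign changes multiply to a matrix that need not be symmetric. This matrix performs a slow rotation, which brings the signal to zero on a certain set of vertices at regular intervals. At these moments the absolute value acts on a small perturbation that carries the data.

The paper makes three contributions:
\begin{itemize}
\item Each recurrent ReLU network with $n$ neurons is simulated exactly by the scattering transform of a weighted graph with at most $128(n+1)^2$ vertices, with polynomial slowdown (Theorem~\ref{thm:main}). Only the edge weights and a scale factor depend on the network.
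\item The functions obtained from an affine input map and a linear functional of one layer are precisely the continuous piecewise affine functions (Corollary~\ref{cor:cpa}).
\item On one fixed graph, it is undecidable whether any layer of a given signal has a zero, and whether the layer norms of two given signals agree asymptotically (Theorem~\ref{thm:undec}).
\end{itemize}

Section~\ref{sec:prelim} contains the notation and two lemmas on symmetric matrices. In Section~\ref{sec:unit} we reduce recurrent networks to systems with one nonlinear unit. These systems are realized by scattering transforms in Section~\ref{sec:sim}. The consequences for anomaly detection are derived in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

For a finite set $V$, we write $\ell^2(V)$ for the real functions on $V$ with the standard inner product. The indicator of a subset $G$ is $1_G$, that of a point $i$ is $\delta_i$, and $\one$ is the constant function with value one. Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The operations $|x|$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$ act entrywise. Constants implied by $O(\cdot)$ are absolute.

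A \emph{weight} $w$ assigns a strictly positive number to each edge of the complete graph on $V$. The Laplacian $\Delta_w$ is the symmetric operator with quadratic form $\sum_{\{i,j\}} w(i,j)|f(i)-f(j)|^2$. The Laplacians in \cite{BE} may also include a drift, which we set to zero throughout.

\begin{defn}[\cite{BE}]
For $t>0$ and a weight $w$, let $T_t=e^{-t\Delta_w/2}$ and $S_t=(I-e^{-t\Delta_w})^{1/2}$. The scattering transform of $f\in\ell^2(V)$ consists of the layers $g_k=g_k(f)$ and the outputs $f_k$ given by
$$
  g_0=f,\qquad g_{k+1}=S_t|g_k|,\qquad f_{k+1}=T_t|g_k| \, .
$$
\end{defn}

Since $g_k=S_tT_t^{-1}f_k$ for $k\ge1$, whatever can be read linearly from $g_k$ can also be read linearly from $f_k$. The layers are positively homogeneous in $f$, and their norms are non-increasing in $k$.

The first lemma allows us to design the filter first and find the weights afterwards.

\begin{lemma}\label{lem:real}
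Let $S$ be symmetric and positive semidefinite on $\ell^2(V)$, with $S\one=0$, and assume that all off-diagonal entries of $S^2$ are strictly negative. Then for each $t>0$ and each sufficiently small $\gamma>0$ there is a weight $w$ with $S_t=\gamma S$.
\end{lemma}
\begin{proof}
Let $\Delta=-t^{-1}\ln(I-\gamma^2S^2)$. This operator is symmetric and annihilates $\one$. As $\gamma\to0$ we have $t\gamma^{-2}\Delta\to S^2$, so its off-diagonal entries are strictly negative for small $\gamma$. Setting $w(i,j)=-\langle\Delta\delta_i,\delta_j\rangle$ gives $\Delta=\Delta_w$ and $I-e^{-t\Delta_w}=(\gamma S)^2$.
\end{proof}

Products of positive definite matrices were characterized by Ballantine \cite{ballantine}. We need a local factorization in which one factor fixes a given vector.

\begin{lemma}\label{lem:factor}
Let $\cK$ be a Euclidean space of dimension $n$, let $0\ne d\in\cK$ and $0<\eta\le 1/2$. There is a symmetric operator $B_1$ with $B_1d=d$ and $\|B_1-I\|\le\eta$ such that each operator $Z$ with $\|Z-I\|_F\le \eta^2/(128n)$ can be written as
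$$
  Z=B_3B_2B_1
$$
with symmetric $B_2,B_3$ satisfying $\|B_2-I\|\le\eta$ and $\|B_3-I\|\le\eta$.
\end{lemma}
\begin{proof}
In an orthonormal basis that starts with $d/\|d\|$, let $\Lambda$ be diagonal with entries $1-i\eta/(4n)$, $0\le i<n$. We put $B_1=\Lambda^{-1}$ and $C=(Z-I)\Lambda$. For a symmetric matrix $X$, the product $(\Lambda+C)(I+X)$ is symmetric if and only if
\begin{equation}\label{eq:sylv}
  \Lambda X-X\Lambda=C^*-C+XC^*-CX \, .
\end{equation}
The right-hand side is antisymmetric. The left-hand side defines a bijection from the symmetric matrices with zero diagonal onto the antisymmetric ones, whose inverse has norm at most $4n/\eta$ with respect to $\|\cdot\|_F$. Because $(4n/\eta)\,2\|C\|_F\le\eta/16$, the contraction principle gives a solution with $\|X\|_F\le\eta/8$. The operators $B_2=(I+X)^{-1}$ and $B_3=(\Lambda+C)(I+X)$ are symmetric, and $B_3B_2B_1=Z$. The norm bounds follow from $\|\Lambda-I\|\le\eta/4$ and the bounds for $X$ and $C$.
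\end{proof}

Since \eqref{eq:sylv} is a linear system with a unique solution of this form, the factors have algebraic entries whenever the data do.

\section{Recurrent networks with a single nonlinear unit}\label{sec:unit}

In this section we describe the systems that will be built into the scattering transform. They are linear, except that one coordinate is rectified before each step. Their matrices need to have roots close to the identity, which we ensure by a bound on the logarithm.

\begin{defn}
A matrix $M\in\R^{r\times r}$ is \emph{admissible} if $\|M\|\le1/2$, it has no eigenvalue in $(-\infty,0]$, and its principal logarithm satisfies $\|\ln M\|\le 7r$. The \emph{rectified orbit} of $\xi\in\R^r$ is given by $\xi^{(0)}=\xi$ and
$$
  y_i=\langle\xi^{(i)},e_1\rangle,\qquad \beta_i=(y_i)_-,\qquad \xi^{(i+1)}=M(\xi^{(i)}+\beta_ie_1) \, ,
$$
where $e_1$ is the first standard basis vector. We write $\beta(\xi)=\sum_{i\ge0}\beta_i$.
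\end{defn}

Rectifying a coordinate does not increase the norm, so $\|\xi^{(i)}\|\le2^{-i}\|\xi\|$ and $\beta(\xi)\le2\|\xi\|$. By induction,
\begin{equation}\label{eq:duhamel}
  \xi^{(i)}=M^i\xi+\sum_{j<i}\beta_jM^{i-j}e_1 \, .
\end{equation}

We now fix $n\ge2$ and set
$$
  P=8n^2+1,\qquad P'=6n^2+2n-1,\qquad r=P+P'=14n^2+2n \, .
$$
Let $W$ and $W'$ be $n\times n$ matrices, indexed from $0$ to $n-1$, such that the absolute values of all their entries add up to at most $1/(4r)$. We consider the network
$$
  \Phi(x)=W'(Wx_+)_+ \, .
$$
By homogeneity, the restriction on the entries only rescales the orbits.

Each neuron is assigned a time slot, in such a way that different connections have different delays. Let $n_j=2n^2+nj$. For $k\ge0$, the times $Pk+j$ with $0\le j<n$ form block number $2k$, and the times $Pk+n_j$ form block number $2k+1$. All other times $i\ge0$ are called \emph{idle}. We let $\zeta_i=-3$ if $i$ is idle and $\zeta_i=0$ otherwise, and we define feedback coefficients by
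$$
  \alpha_{n_i-j}=W_{ij},\qquad \alpha_{P+j-n_i}=W'_{ji},\qquad \alpha_{P'}=1 \, ,
$$
with $\alpha_l=0$ for all other $l$. This is consistent, because the numbers $n_i-j$ are distinct and lie in $[2n^2-n+1,3n^2-n]$, while the numbers $P+j-n_i$ lie in $[5n^2+n+1,6n^2+n]$, below $P'$. The coefficient $\alpha_{P'}$ is included to make the matrix in Proposition~\ref{prop:unit} invertible.

\begin{lemma}\label{lem:serial}
Let $x\in[-1,1]^n$, put $x_i=0$ for $i\ge n$, and define
\begin{equation}\label{eq:rec}
  s_i=x_i+\zeta_i+\sum_{l=1}^{i}\alpha_l\,(s_{i-l})_+,\qquad i\ge0 \, .
\end{equation}
Then the values of $s$ on block $2k$ form the vector $\Phi^k(x)$, those on block $2k+1$ form $W(\Phi^k(x))_+$, and $-5\le s_i\le-1$ at idle times.
\end{lemma}
\begin{proof}
We use induction on $i$. The vectors in the statement lie in $[-1,1]^n$, so all earlier values satisfy $(s_{i-l})_+\le1$. If $i$ is idle, the claim follows from $\sum_l|\alpha_l|\le2$.

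If $i$ belongs to a block, then idle times do not contribute to the sum. Times in the same block differ by at most $n^2-n$, and times that are two or more blocks apart differ by at least $P-n^2+n>P'$. For such differences $\alpha_l=0$. Thus only the preceding block contributes, and its coefficients are the appropriate row of $W$ or $W'$. On block $0$, the sum vanishes and $s_i=x_i$.
\end{proof}

Storing the partial sums in \eqref{eq:rec} turns this recurrence into a rectified orbit.

\begin{prop}\label{prop:unit}
There is an affine map $x\mapsto\xi(x)$ from $[-1,1]^n$ to the unit ball of $\R^r$, with rational coefficients depending only on $n$, with the following property. For $W,W'$ as above there is an admissible $M$, rational if $W$ and $W'$ are, such that the rectified orbit of $\xi(x)$ has $y_i=4^{-i}s_i/(12r^2)$, and the first $n$ coordinates of $\xi^{(Pk)}$ form the vector $4^{-Pk}\Phi^k(x)/(12r^2)$.
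\end{prop}
\begin{proof}
We write elements of $\R^r$ as pairs $(u,z)\in\R^{P'}\times\R^P$, indexed from zero. With the conventions $u_{P'}=0$ and $z_P=z_0$, let $M_0(u,z)=(\tilde u,\tilde z)$, where
$$
  \tilde u_j=u_{j+1}+\alpha_{j+1}u_0+\delta_0(j)\frac{z_1}{4r},\qquad \tilde z_j=z_{j+1} \, .
$$
We start from $u_j=x_j$ and $z_j=4r\zeta_j$, a vector of norm at most $12r^2$, and replace $u_0$ by its positive part before each application of $M_0$. By induction, after $i$ steps we have $z_j=4r\zeta_{i+j}$ and
$$
  u_j=x_{i+j}+\delta_0(j)\zeta_i+\sum_{l=1}^i\alpha_{j+l}(s_{i-l})_+ \, .
$$
In particular, $u_0=s_i$. If $i=Pk$ and $j<n$, then $u_j=s_{i+j}$, because $\alpha_l=0$ for $l<n$. Dividing the initial vector by $12r^2$ and taking $M=M_0/4$ gives the stated orbit.

It remains to check admissibility. The matrix $M_0$ is within distance $1/(2r)$ of the direct sum $\Sigma$ of two cyclic shifts of odd lengths $P'$ and $P$. The eigenvalues of the orthogonal matrix $\Sigma$ have arguments in $[-\pi+\pi/r,\pi-\pi/r]$. Hence for $0\le\theta\le1$, the singular values of $(1-\theta)I+\theta\Sigma$ are at least $\sin(\pi/(2r))\ge1/r$, and $(1-\theta)I+\theta M_0$ has an inverse of norm at most $2r$. This excludes eigenvalues in $(-\infty,0]$. From $\|M_0\|\le2$ and the formula \cite[Theorem 11.1]{higham}
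$$
  \ln M_0=\int_0^1(M_0-I)\bigl((1-\theta)I+\theta M_0\bigr)^{-1}d\theta
$$
we obtain $\|M\|\le1/2$ and $\|\ln M\|\le 6r+\ln4\le7r$.
\end{proof}

\section{A scattering transform that simulates recurrent networks}\label{sec:sim}

In this section we realize the rectified orbits of any admissible $r\times r$ matrix in a scattering transform.

Let $m=r+1$ and $N=2m+1$. Let $Y$ be the disjoint union of a point $*$, a set $G$ with $m$ elements and the set $H=\{1,\dots,m+1\}$. The vertex set is
$$
  V=\{0,1,2,3\}\times Y,\qquad |V|=8r+16 \, ,
$$
and we identify $\ell^2(V)$ with $\R^4\otimes\ell^2(Y)$. The nonlinear unit will be located on $\Gamma=\{0\}\times G$.

In $\R^4$ we use the Hadamard basis
\begin{align*}
  h_0&=(1,1,1,1), & h_1&=(1,-1,1,-1),\\
  h_2&=(1,1,-1,-1), & h_3&=(1,-1,-1,1).
\end{align*}
Let $\Pi_j$ be the orthogonal projection onto $h_j$ and let $D_j$ be multiplication by $h_j$. Then $D_k\Pi_jD_k=\Pi_{j\oplus k}$, where $\oplus$ is addition of binary digits modulo two.

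On $Y$, let $J$ be multiplication by $1$ at $*$ and by $-1$ elsewhere, and put
$$
  v=N\delta_*+1_{G\cup H},\qquad \psi=Jv \, .
$$
Then $\psi\perp\one$ and $v=(N\one+m\psi)/(m+1)$. Let $A$ be the symmetric operator that has eigenvalue $0$ on $\one$, eigenvalue $(m+1)/m$ on $\psi$, and eigenvalue $1$ on their orthogonal complement. This choice gives $Av=\psi$.

Finally, let $\cK$ be the space of functions on $Y$ that vanish at $*$, are constant on $G$, and sum to zero. It has dimension $m+1$ and is orthogonal to $\one$, $\psi$ and $v$. On $\cK$ we have $A=I$ and $J=-I$. We define $d\in\cK$ by
\begin{equation}\label{eq:d}
  2\cdot1_G=\one-\frac1N v+d \, ,
\end{equation}
so $d$ equals $1+1/N$ on $G$ and $-1+1/N$ on $H$.

\begin{defn}\label{def:S}
Let $\eta=2^{-14}/m$. Let $B_1,B_2,B_3$ be symmetric operators on $\cK$ with $\|B_j-I\|\le\eta$, extended by the identity on $\cK^\perp$. We set
$$
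  S=\frac1{16}\,\Pi_0\otimes A+\sum_{j=1}^3\Pi_j\otimes B_j \, .
$$
\end{defn}

We first verify that a multiple of $S$ is the high-pass filter of a weighted graph.

\begin{lemma}\label{lem:S}
The operator $S$ satisfies the assumptions of Lemma~\ref{lem:real}, and $\|S\|\le2$.
\end{lemma}
\begin{proof}
Only the signs of the entries of $S^2$ need an argument. The definition of $A$ gives
$$
  A^2=I-\frac1{2m+2}\Bigl(\one\one^*-\frac1{m^2}\psi\psi^*\Bigr) \, .
$$
Since $\psi(y)\psi(y')\le1$ for $y\ne y'$, the off-diagonal entries of $A^2$ are at most $-(m-1)/(2m^2)\le-1/(4m)$. Its diagonal entries are at most $4$. If all $B_j=I$, then $S^2=I-\Pi_0\otimes(I-A^2/256)$. Each entry of $\Pi_0$ is $1/4$, so in this case the off-diagonal entries of $S^2$ are at most $-2^{-12}/m=-4\eta$. Passing to general $B_j$ changes $S^2$ by an operator of norm $\max_j\|B_j^2-I\|\le3\eta$.
\end{proof}

Next, we show that four layers act linearly on the non-negative signals near a particular one. We write
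$$
  c=7h_0-4h_1-2h_2-h_3=(0,10,6,12)
$$
and, with $Z=B_3B_2B_1$,
\begin{equation}\label{eq:Zj}
  Z_0=Z,\qquad Z_1=B_1^{-1}Z^*B_1,\qquad Z_2=B_1ZB_1^{-1},\qquad Z_3=Z^* \, .
\end{equation}

\begin{prop}\label{prop:four}
Let $\Theta=\sum_{j=0}^3\Pi_j\otimes JAZ_j$. If $u\ge0$ and $\|u-c\otimes v\|\le1/50$, then the first three iterates of $u$ under the map $g\mapsto S|g|$ vanish nowhere, and the fourth is
$$
  -\frac1{16}(D_3\otimes J)\,\Theta u \, .
$$
\end{prop}
\begin{proof}
We abbreviate $D_k\otimes I$ by $D_k$ and put $B_0=A/16$, so that
$$
  D_kSD_k=\sum_{j=0}^3\Pi_j\otimes B_{j\oplus k} \, .
$$
Let $u_0=u$ and $u_{k+1}=D_kSD_ku_k$ for $0\le k\le3$. If $u=c\otimes v$, then $Av=\psi$ and $B_1v=B_2v=B_3v=v$ give
\begin{align*}
  u_1&=\tfrac1{16}\,7h_0\otimes\psi-(4h_1+2h_2+h_3)\otimes v,\\
  u_2&=\tfrac1{16}(7h_0-4h_1)\otimes\psi-(2h_2+h_3)\otimes v,\\
  u_3&=\tfrac1{16}(7h_0-4h_1-2h_2)\otimes\psi-h_3\otimes v \, .
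\end{align*}
Because $|\psi|=v\ge1$, the term with $h_k$ dominates in $u_k$. More precisely, the entries of $-D_ku_k$ are at least $9/16$, $5/16$ and $3/16$ for $k=1,2,3$. For general $u$ these entries change by at most $8/50<3/16$. Hence $|u_k|=-D_ku_k>0$ for $k=1,2,3$, and $S|u_k|=-D_ku_{k+1}$. The four iterates are therefore $u_1$, $-D_1u_2$, $-D_2u_3$ and $-D_3u_4$.

On the range of $\Pi_j\otimes I$, the map $u\mapsto u_4$ acts as $B_{j\oplus3}B_{j\oplus2}B_{j\oplus1}B_j$. The factor $B_0$ commutes with the others. For $j=0,1,2,3$, the remaining products are $B_3B_2B_1$, $B_2B_3B_1$, $B_1B_3B_2$ and $B_1B_2B_3$, which are the operators in \eqref{eq:Zj}. Thus $u_4=\frac1{16}(I\otimes J)\Theta u$.
\end{proof}

For later use, we record that
\begin{equation}\label{eq:Theta}
\begin{gathered}
  \Theta(h_j\otimes\one)=0,\qquad \Theta(h_j\otimes v)=h_j\otimes v,\\
  \Theta(h_j\otimes\varphi)=-h_j\otimes Z_j\varphi\quad\text{for }\varphi\in\cK \, .
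\end{gathered}
\end{equation}

We now choose $Z$ as the direct sum of a slow rotation and a high root of $M$. The functions $\varphi_0=1_G-\frac m{m+1}1_H$ and $\varphi_i=\delta_i-\delta_{m+1}$, $1\le i\le m$, form a basis of $\cK$. We pass to the basis
\begin{align*}
  p&=\varphi_0+\frac1{2N}\varphi_1, & p'&=\frac1{2N}\varphi_m,\\
  q_1&=\varphi_0-\frac1{2N^2}\varphi_1, & q_i&=\varphi_i\quad(2\le i\le r),
\end{align*}
and write $Q\xi=\sum_{i=1}^r\xi_iq_i$. On $G$, the functions $p$ and $q_1$ equal one and the other basis vectors vanish. Moreover,
\begin{equation}\label{eq:basis}
  d=q_1+\frac1Np,\qquad\text{and}\qquad |p|+|p'|\le\frac m{m+1}+\frac1N<1\ \text{ on }H \, .
\end{equation}
Given an admissible $M$ and a positive integer $\tau$, let $\theta=2\pi/\tau$ and $U=\exp(\tau^{-1}\ln M)$. We define $Z$ on $\cK$ by
\begin{equation}\label{eq:Z}
\begin{gathered}
  Zp=(\cos\theta)p+(\sin\theta)p',\qquad Zp'=-(\sin\theta)p+(\cos\theta)p',\\
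  ZQ=QU \, .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:tau}
There are a multiple $\tau=O(r^6)$ of four and an operator $B_1$ with $B_1d=d$, both depending only on $r$, such that for each admissible $M$ the operator in \eqref{eq:Z} equals $B_3B_2B_1$, with factors as in Definition~\ref{def:S}. All powers $Z_j^l$, $l\ge0$, are bounded in norm by a constant depending only on $r$.
\end{lemma}
\begin{proof}
Let $\iota:\R^{m+1}\to\cK$ map the standard basis to $p,p',q_1,\dots,q_r$. The squared norms of these vectors add up to $O(m)$, so $\|\iota\|=O(m^{1/2})$. We have $\|\sum_i a_i\varphi_i\|^2\ge\sum_ia_i^2$ for all coefficients $a_i$, and
$$
  \varphi_0=\frac{p+Nq_1}{N+1},\qquad \varphi_1=\frac{2N^2(p-q_1)}{N+1},\qquad \varphi_m=2Np' \, ,
$$
so $\|\iota^{-1}\|=O(m)$. For $\tau\ge7r$, admissibility gives $\|\iota^{-1}Z\iota-I\|=O(m/\tau)$. Consequently $\|Z-I\|=O(m^{5/2}/\tau)$ and $\|Z-I\|_F=O(m^3/\tau)$. The tolerance $\eta^2/(128(m+1))$ in Lemma~\ref{lem:factor} is of order $m^{-3}$, so a suitable $\tau=O(m^6)$ meets it.

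The last claim follows from \eqref{eq:Zj} and the bound $\|U^{i\tau+l}\|\le\|M\|^ie^{7r}$ for $0\le l<\tau$.
\end{proof}

From now on, $\tau$ and $S$ are fixed in this way. The clock of the construction is the sequence
$$
  \chi_k=1-(-1)^k\cos(k\theta) \, .
$$
It is non-negative and has period $\tau$. Since $\tau/2$ is even, it vanishes only at the multiples of $\tau$. The signal that carries this clock is
$$
  f^\circ=200N\,c\otimes v+\delta_0\otimes v-h_0\otimes p \, .
$$
A change of sign on $\Gamma$ inevitably disturbs the clock. The next lemma shows that, as seen from $\Gamma$, this only alters the amplitude of the clock and leaves its zeros in place.

\begin{lemma}\label{lem:clock}
The sequence $\Theta^kf^\circ$ has period $\tau$. Its terms equal $\chi_k$ on $\Gamma$, are strictly positive on $V\setminus\Gamma$, and lie within distance $3N$ of $200N\,c\otimes v$. For $l\ge1$, the function $\omega_l=\Theta^l(2\cdot1_\Gamma)$ is given by
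\begin{equation}\label{eq:omega}
  \omega_l=-\frac1N\,\delta_0\otimes v+\frac14\sum_{j=0}^3h_j\otimes(-Z_j)^ld \, ,
\end{equation}
and its value on $\Gamma$ is
$$
  \langle(-U)^le_1,e_1\rangle-\frac{\chi_l}N \, .
$$
\end{lemma}
\begin{proof}
By \eqref{eq:Theta},
$$
  \Theta^kf^\circ=200N\,c\otimes v+\delta_0\otimes v-h_0\otimes(-Z)^kp \, .
$$
The function $(-Z)^kp$ has period $\tau$ in $k$. It vanishes at $*$, equals $1-\chi_k$ on $G$, and has absolute value less than one on $H$ by \eqref{eq:basis}. Together with $c=(0,10,6,12)$ and $\|v\|+2\sqrt N\le3N$, this proves the claims about $f^\circ$.

Formula \eqref{eq:omega} follows from \eqref{eq:d}, \eqref{eq:Theta} and $\delta_0=\frac14\sum_jh_j$. By \eqref{eq:d}, the value of any $\varphi\in\cK$ on $G$ is $\langle\varphi,d\rangle/(2m)$. Since $B_1$ is symmetric and fixes $d$, \eqref{eq:Zj} gives $\langle Z_j^ld,d\rangle=\langle Z^ld,d\rangle$ for each $j$. Thus the four functions $(-Z_j)^ld$ agree on $G$. By \eqref{eq:basis} and \eqref{eq:Z}, their common value is
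$$
  \langle(-U)^le_1,e_1\rangle+\frac{1-\chi_l}N \, .
$$
The first term in \eqref{eq:omega} contributes $-1/N$ on $\Gamma$.
\end{proof}

With these preparations, we can compute all layers of a small perturbation of $f^\circ$.

\begin{prop}\label{prop:sim}
There are an affine map $\cE_0:\R^r\to\ell^2(V)$ with rational coefficients and a linear map $\cR_0:\ell^2(V)\to\R^r$, depending only on $r$, with the following property. For each admissible $M$ and each $t>0$ there are a weight $w$ and $\rho_0>0$ such that for all $\xi,\xi'$ in the unit ball of $\R^r$:
\begin{enumerate}
\item[(a)] We have $\cR_0\,g_{4\tau i}(\cE_0\xi)=\rho_0^{\,i}\,\xi^{(i)}$ for all $i\ge1$.
\item[(b)] The signal $\cE_0\xi$ is strictly positive if $y_0>0$. One of its layers has a zero if and only if $y_i=0$ for some $i$.
\item[(c)] The ratio $\|g_k(\cE_0\xi')\|/\|g_k(\cE_0\xi)\|$ converges to one if and only if $\beta(\xi')=\beta(\xi)$.
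\end{enumerate}
If $M$ is rational, then $w$ can be chosen so that $S_t$ has algebraic entries.
\end{prop}
\begin{proof}
By Lemmas~\ref{lem:real} and~\ref{lem:S}, there is a weight with $S_t=\gamma S$ for a rational $\gamma>0$. If $M$ is rational, then its principal root $U$ has algebraic entries, and so do $Z$, the factors $B_j$ and $S_t$.

We set $\cE_0\xi=f^\circ+\epsilon\,h_0\otimes Q\xi$ with a small rational $\epsilon>0$, and define
\begin{equation}\label{eq:z}
  z_k=\Theta^kf^\circ+\epsilon\,h_0\otimes Q(-U)^k\xi+\epsilon\sum_{j\ge0,\ j\tau<k}\beta_j\,\omega_{k-j\tau} \, .
\end{equation}
Then $z_0=\cE_0\xi$. We claim that $z_{k+1}=\Theta|z_k|$ for all $k$.

By Lemma~\ref{lem:tau} and $\beta(\xi)\le2$, we have $\|z_k-\Theta^kf^\circ\|\le C_r\epsilon$, with $C_r$ depending only on $r$. The periodic sequence $\Theta^kf^\circ$ does not depend on $M$. We take $\epsilon$ so small that $C_r\epsilon$ is less than $N$ and less than each non-zero entry of this sequence. Then $z_k$ is strictly positive, except possibly on $\Gamma$ when $k=i\tau$. At these times the clock terms in Lemma~\ref{lem:clock} vanish. Since $(-U)^\tau=M$, the value of $z_{i\tau}$ on $\Gamma$ is
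$$
  \epsilon\Bigl\langle M^i\xi+\sum_{j<i}\beta_jM^{i-j}e_1,\,e_1\Bigr\rangle=\epsilon y_i
$$
by \eqref{eq:duhamel}. Hence $|z_{i\tau}|=z_{i\tau}+2\epsilon\beta_i1_\Gamma$, and $|z_k|=z_k$ at all other times. Applying $\Theta$ and comparing with \eqref{eq:z} proves the claim.

Each $|z_k|$ is within distance $4N$ of $200N\,c\otimes v$, so Proposition~\ref{prop:four} applies to $|z_k|/(200N)$. By induction,
\begin{equation}\label{eq:gz}
  g_{4k}(\cE_0\xi)=-(\gamma^4/16)^k\,(D_3\otimes J)z_k,\qquad k\ge1 \, ,
\end{equation}
and the layers whose index is not divisible by four have no zeros. This proves (b). We put $\rho_0=(\gamma^4/16)^\tau$.

To prove (a), let $\pi:\ell^2(Y)\to\R^r$ be the linear map with $\pi Q=I$ that vanishes on $p$, $p'$ and $\cK^\perp$. It satisfies $\pi Z=U\pi$, $\pi d=e_1$ and $\pi v=0$. We expand $z_{i\tau}=\sum_jh_j\otimes z^{[j]}$ and abbreviate $\sigma=\sum_{j<i}\beta_jM^{i-j}e_1$. Using \eqref{eq:omega} and $Z_2^ld=B_1Z^ld$, we find
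$$
  \pi z^{[0]}=\epsilon\bigl(M^i\xi+\tfrac14\sigma\bigr),\qquad \pi B_1^{-1}z^{[2]}=\tfrac14\epsilon\sigma \, .
$$
Therefore $\xi^{(i)}=\epsilon^{-1}\pi(z^{[0]}+3B_1^{-1}z^{[2]})$. Composing this linear function of $z_{i\tau}$ with $-D_3\otimes J$ defines $\cR_0$, and \eqref{eq:gz} gives (a).

To prove (c), we note that $M^i\to0$. Hence each sequence $Z_j^{i\tau}$ converges as $i\to\infty$, and $Z^{i\tau}d\to p/N$. Thus $\omega_{i\tau}$ has a limit $\omega_\infty$, and by dominated convergence
$$
  z_{i\tau}\to f^\circ+\epsilon\beta(\xi)\,\omega_\infty\ne0 \, .
$$
From $\langle c,\delta_0\rangle=0$ and $v\perp\cK$ we compute
$$
  \langle f^\circ,\omega_\infty\rangle=-\frac{\|v\|^2+\|p\|^2}N<0 \, .
$$
Since $\|\omega_\infty\|$ is bounded in terms of $r$, we may assume that $\epsilon$ was chosen so that $s\mapsto\|f^\circ+s\omega_\infty\|$ is strictly decreasing on $[0,2\epsilon]$. If $\beta(\xi)\ne\beta(\xi')$, then along $k=4\tau i$ the ratio in (c) has a limit different from one.

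If $\beta(\xi)=\beta(\xi')$, then $\rho_0^{-i}g_{4\tau i}$ has the same non-zero limit for both signals. By continuity and homogeneity of $g\mapsto S_t|g|$, the limits of $\rho_0^{-i}\|g_{4\tau i+l}\|$ agree for each $0\le l<4\tau$. They are non-zero because $\|g_{4\tau i+l}\|\ge\|g_{4\tau(i+1)}\|$. Hence the ratio converges to one.
\end{proof}

Combining this with the preceding section gives the main result.

\begin{thm}\label{thm:main}
For each $n\ge1$ there are a vertex set $V$ with $|V|\le128(n+1)^2$, an integer $L=O(n^{14})$, an affine map $\cE$ from $[0,1]^n$ to the strictly positive signals on $V$, and a linear map $\cR:\ell^2(V)\to\R^n$ with the following property. For each recurrent network
$$
  F(x)=(Wx+b)_+,\qquad W\in\R^{n\times n},\ b\in\R^n \, ,
$$
and each $t>0$, there are a weight $w$ and $\rho>0$ such that
$$
  \cR\,g_{Lk}(\cE x)=\rho^kF^k(x)\qquad\text{for all }x\in[0,1]^n\text{ and all }k\ge1 \, .
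$$
\end{thm}
\begin{proof}
We apply Section~\ref{sec:unit} in dimension $n+1$ to the matrices
$$
  \lambda\begin{pmatrix}1&0\\ b&W\end{pmatrix}\qquad\text{and}\qquad\lambda I \, ,
$$
with $\lambda>0$ small enough to meet the restriction on the entries. For $x\ge0$ we then have $\Phi^k(1,x)=\lambda^{2k}(1,F^k(x))$. Let $M$ be the matrix from Proposition~\ref{prop:unit} and let $w$ be the weight from Proposition~\ref{prop:sim}. We put $\cE x=\cE_0\xi(1,x)$, which is strictly positive because $s_0=1$.

With $L=4\tau P$ and $\rho=\lambda^2(\rho_0/4)^P$, the first $n+1$ coordinates of $12r^2\,\cR_0\,g_{Lk}(\cE x)$ form the vector $\rho^k(1,F^k(x))$. Retaining the last $n$ of these defines $\cR$. Finally, $r=14(n+1)^2+2(n+1)$ gives $|V|=8r+16\le128(n+1)^2$ and $L=O(r^7)=O(n^{14})$.
\end{proof}

Conversely, the pair $((g_k)_+,(g_k)_-)$ is the state of a recurrent ReLU network with $2|V|$ neurons, so each of the two models simulates the other with polynomial overhead. At finite depth, this identifies the class of functions that the transform represents.

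\begin{cor}\label{cor:cpa}
Let $t>0$. A real function on $[0,1]^n$ is the restriction of a continuous piecewise affine function on $\R^n$, with finitely many pieces, if and only if it has the form $x\mapsto\langle f_k,h\rangle$ for some weighted graph, some $k\ge1$ and some $h\in\ell^2(V)$, where the input signal depends affinely on $x$. In particular, functions of this form are dense in $C([0,1]^n)$.
\end{cor}
\begin{proof}
Functions of this form are compositions of affine maps and absolute values, hence continuous and piecewise affine. For the converse, each continuous piecewise affine function on $\R^n$ with finitely many pieces is computed by a feed-forward ReLU network \cite[Theorem 2.1]{arora}. We append a last layer with two neurons for the positive and negative parts of its value, and regard the inputs and all neurons as one recurrent network, initialized with $(x,0)$. After $j$ steps, layer $j$ holds its correct values. The claim now follows from Theorem~\ref{thm:main} and $g_k=S_tT_t^{-1}f_k$.
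\end{proof}

\section{An application to anomaly detection with deep layers}\label{sec:app}

In \cite{BE}, the transform is applied to traffic counts, and anomalies are detected through the norms of finitely many layers. Since these norms decay exponentially, it is natural to examine deep layers on a relative scale. Given a reference signal $f$ and an observed signal $f'$, one would ask whether the deviation leaves a lasting trace in the ratio $\|g_k(f')\|/\|g_k(f)\|$. We show that no algorithm answers this question, even for count data on a fixed graph.

\begin{thm}\label{thm:undec}
For each $t>0$ there is a finite weighted graph for which $S_t$ has algebraic entries and the following problems are undecidable. In both, the inputs are signals whose values are positive integers.
\begin{enumerate}
\item[(i)] Given $f$, decide whether some layer $g_k(f)$ vanishes at some vertex.
\item[(ii)] Given $f$ and $f'$, decide whether $\|g_k(f')\|/\|g_k(f)\|\to1$.
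\end{enumerate}
\end{thm}
\begin{proof}
There is a machine with two counters for which halting from a given initial configuration is undecidable \cite{minsky}. We may assume that each state $j$ tests one counter $\kappa(j)$ for zero, and that the outcome determines the next state and the increments of the counters. The halting state $\dagger$ leaves the configuration unchanged. We encode this machine in a network much as in \cite{hyotyniemi}, taking care to avoid accidental zeros.

A configuration is a vector $C=(\mu,\nu)$, where $\mu$ is the indicator of the current state and $\nu$ holds the counters. The numbers $\vartheta_j=\mu_j-\nu_{\kappa(j)}-\frac12$ are never zero. The quantity $2(\vartheta_j)_+$ is one if the machine is in state $j$ and the tested counter is zero, and it vanishes otherwise. Hence the next configuration is a linear function of $C$ and $\vartheta_+$.

With a parameter $\sigma\in\{1,2\}$, we represent the configuration by a vector $x$, and choose a rational matrix $W$, such that
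\begin{align*}
  x&=(1,\ \sigma,\ C+\one,\ 1,\dots,1),\\
  Wx&=(1,\ \sigma,\ C+\one,\ \vartheta,\ \mu_\dagger+\sigma-2) \, .
\end{align*}
The trailing ones in $x$ give both vectors the same length $n$, and $W$ ignores them. We call the last entry of $Wx$ the flag. There is a rational matrix $W'$ that ignores the flag and maps $(Wx)_+$ to the vector representing the next configuration, with the same $\sigma$.

We multiply $W$ and $W'$ by a small rational $\lambda>0$ and apply Propositions~\ref{prop:unit} and~\ref{prop:sim}. This fixes the graph. For a given initial configuration, we multiply the initial vectors by a common rational $a>0$ that puts them in $[-1,1]^n$. The resulting signals $\cE_0\xi(ax)$ are strictly positive, rational and computable from the configuration. By homogeneity we may clear their denominators.

For (i), we take $\sigma=1$. By Lemma~\ref{lem:serial}, a term $s_i$ vanishes only if it represents the flag, and the flag vanishes precisely when the machine has halted. Proposition~\ref{prop:sim}(b) thus reduces the halting problem to (i).

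For (ii), we multiply \eqref{eq:rec} by $4^{-i}$, sum over $i$, and use $(s_i)_-=(s_i)_+-s_i$. With $\hat\alpha=\sum_l4^{-l}\alpha_l$, which is rational and satisfies $|\hat\alpha|\le1/2$, this gives
\begin{equation}\label{eq:beta}
  12r^2\beta(\xi(ax))=(1-\hat\alpha)\sum_{i\ge0}4^{-i}(s_i)_+-\sum_{i\ge0}4^{-i}(ax_i+\zeta_i) \, .
\end{equation}
We compare the runs with $\sigma=1$ and $\sigma=2$ from the same configuration. In their initial vectors we replace the last entry, which $W$ ignores, by negative rational numbers $b_1$ and $b_2$, respectively.

The positive parts $(s_i)_+$ of the two runs differ in only two kinds of places. The first is the slot of $\sigma$ in each block, where the difference on block $j$ is $a\lambda^j$. The second is the slot of the flag after the machine has halted, where the second run has a positive value and the first has zero. Subtracting \eqref{eq:beta} for the first run from that for the second, we obtain
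$$
  a\bigl(\Omega-4^{-(n-1)}(b_2-b_1)\bigr)+\Omega' \, .
$$
Here $\Omega$ collects the terms involving the slots of $\sigma$. It is rational, being given by geometric series, and it does not depend on the configuration. The term $\Omega'$ comes from the flag. It is positive if the machine halts and zero otherwise. We fix $b_1,b_2<0$ with $b_2-b_1=4^{n-1}\Omega$. Then the two values of $\beta$ agree if and only if the machine never halts, and Proposition~\ref{prop:sim}(c) completes the proof.
\end{proof}

These results concern exact arithmetic. The simulation is carried by a very small perturbation of $f^\circ$, and dividing by $\rho^k$ amplifies errors, so we make no claim about training or numerical performance. They also leave the finite-depth statistical tests of \cite{BE} unaffected. Our proof uses all edges of a complete graph. We do not know whether the same expressive power is available on sparse graphs, such as those that encode daily and weekly periodicities, or whether it is decidable that a signal has $g_k=0$ for some $k$.

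\begin{thebibliography}{99}

\bibitem{arora} R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee, \emph{Understanding deep neural networks with rectified linear units}, International Conference on Learning Representations, 2018.

\bibitem{ballantine} C.~S.~Ballantine, \emph{Products of positive definite matrices. III}, J. Algebra \textbf{10} (1968), 174--182.

\bibitem{BE} B.~G.~Bodmann and I.~Emilsdottir, \emph{A scattering transform for graphs based on heat semigroups, with an application for the detection of anomalies in positive time series with underlying periodicities}, arXiv:2208.12773, 2022.

\bibitem{bournez} O.~Bournez, J.~Cohen and A.~Wurm, \emph{Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification}, arXiv:2611.02840, 2026.

\bibitem{gama} F.~Gama, A.~Ribeiro and J.~Bruna, \emph{Diffusion scattering transforms on graphs}, International Conference on Learning Representations, 2019.

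\bibitem{gao} F.~Gao, G.~Wolf and M.~Hirn, \emph{Geometric scattering for graph data analysis}, International Conference on Machine Learning, 2019.

\bibitem{getter} M.~Getter, \emph{Universal admissibility for scattering transforms}, arXiv:2608.18064, 2026.

\bibitem{higham} N.~J.~Higham, \emph{Functions of Matrices: Theory and Computation}, SIAM, Philadelphia, 2008.

\bibitem{hyotyniemi} H.~Hy\"otyniemi, \emph{Turing machines are recurrent neural networks}, Proceedings of STeP'96, Finnish Artificial Intelligence Society, 1996, 13--24.

\bibitem{mallat} S.~Mallat, \emph{Group invariant scattering}, Comm. Pure Appl. Math. \textbf{65} (2012), 1331--1398.

\bibitem{minsky} M.~L.~Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, Englewood Cliffs, 1967.

\bibitem{siegelmann} H.~T.~Siegelmann and E.~D.~Sontag, \emph{Turing computability with neural nets}, Appl. Math. Lett. \textbf{4} (1991), no.~6, 77--80.

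\bibitem{SO} J.~\v{S}\'ima and P.~Orponen, \emph{Continuous-time symmetric Hopfield nets are computationally universal}, Neural Comput. \textbf{15} (2003), 693--733.

\bibitem{SOA} J.~\v{S}\'ima, P.~Orponen and T.~Antti-Poika, \emph{On the computational complexity of binary and analog symmetric Hopfield nets}, Neural Comput. \textbf{12} (2000), 2965--2989.

\bibitem{stelzer} F.~Stelzer, A.~R\"ohm, R.~Vicente, I.~Fischer and S.~Yanchuk, \emph{Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops}, Nat. Commun. \textbf{12} (2021), 5164.

\bibitem{tong} A.~Tong, F.~Wenkel, D.~Bhaskar, K.~Macdonald, J.~Grady, M.~Perlmutter, S.~Krishnaswamy and G.~Wolf, \emph{Learnable filters for geometric scattering modules}, arXiv:2208.07458, 2022.

\bibitem{waldspurger} I.~Waldspurger, \emph{Exponential decay of scattering coefficients}, arXiv:1605.07464, 2016.

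\bibitem{zou} D.~Zou and G.~Lerman, \emph{Graph convolutional neural networks via scattering}, Appl. Comput. Harmon. Anal. \textbf{49} (2020), 1046--1074.

\end{thebibliography}

\end{document}
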